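# How much of its starting point must a modified loss remember? Sharp bounds for stochastic gradient descent and two-player games

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosca and Deisenroth (2023) describe several steps of stochastic gradient descent (SGD), with error $O(h^3)$ in the learning rate $h$, by a modified loss that stores all $D$ initial parameters. We determine how far this dependence can be reduced. Where a certain sum of Hessian commutators has constant rank $2r$, exactly $r$ numbers must be stored. Generically $r=\lfloor D/2\rfloor$, and this many numbers then give every order of accuracy. Storing $D-1$ numbers always suffices, and we construct polynomial losses that need all $D-1$ near their common minimiser, although $r\le1$ everywhere. We also count bits, allowing the loss to be selected by an arbitrary rule. At constant rank $2r$, modified losses with $k\ge3$ bounded derivatives need $r\frac{k-3}{k-2}\log_2(1/h)+O(\log\log(1/h))$ bits to reach error $O(h^3)$, and this many suffice. In two-player games we find the exact generic and worst-case memory of each player.

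## 1. Backward error analysis with an anchor

Let $E_1,\dots,E_n$ be smooth ($C^\infty$) mini-batch losses on $\mathbb R^D$, with Hessians $H_i$ and mean $\bar E$. Write $\Phi_h(x)$ for the result of $n$ SGD steps on these losses, in this order, started at $x$. We fix the losses and $D,n\ge2$, and let $h\to0$. Taylor expansion gives

$$\Phi_h(x)=x-nh\nabla\bar E(x)+h^2v(x)+O(h^3),\qquad v=\sum_{i<j}H_j\nabla E_i. \tag{1}$$

Backward error analysis (Hairer et al., 2006) looks for a flow that reaches $\Phi_h(x)$ at time $nh$, up to a small error. When this is the gradient flow of a modified loss, the terms added to $\bar E$ are read as implicit regularisers. Barrett and Dherin (2021) found such a loss for full batches, and Smith et al. (2021) found one on average over batch orders.

For a given order, $v$ need not be a gradient. Rosca and Deisenroth (2023) overcome this by letting the loss depend on $x$. They obtain error $O(h^3)$ with

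$$\tilde E(\theta)=\bar E(\theta)+\frac{nh}{4}\|\nabla\bar E(\theta)\|^2-\frac hn\underbrace{\sum_{i<j}\nabla E_j(\theta)^T\nabla E_i(x)}_{\text{alignment term}}. \tag{2}$$

We call the information that a loss keeps about $x$ its *anchor*. The anchor in Eq (2) is all of $x$, so every starting point has its own loss. With a smaller anchor, one loss would explain the trajectories from many starting points. We ask how small it can be.

**Definition 1.** An *anchored loss of size $q$ and order $p$* on an open set $U$ consists of a smooth function $L(\theta,y,h)$ on $U\times\mathbb R^q\times\mathbb R$ and a smooth map $a:U\times\mathbb R\to\mathbb R^q$, such that the solution of

$$\dot\theta=-\nabla_\theta L(\theta,a(x,h),h),\qquad\theta(0)=x,$$

satisfies $\theta(nh)=\Phi_h(x)+O(h^p)$, locally uniformly in $x\in U$. We write $q_p(x)$ for the least size of an anchored loss of order $p$ on a neighbourhood of $x$.

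Eq (2) shows that $q_3\le D$. The definition does not require $L=\bar E$ at $h=0$.

**Remark 1.** Counting real numbers requires some regularity, since one real number can encode many. In Section 2.3 we count bits instead, and assume nothing about how the loss depends on $x$ or $h$.

## 2. The anchor of multiple stochastic gradient descent steps

Write $\partial F$ for the Jacobian of a map $F$. Our bounds are stated in terms of

$$\Omega=\partial v-(\partial v)^T=\sum_{i<j}(H_jH_i-H_iH_j),\qquad r(x)=\tfrac12\operatorname{rank}\Omega(x). \tag{3}$$

Since $\Omega$ is skew-symmetric, $r(x)$ is an integer. The theorems are proved in the appendices.

### 2.1 The exact size at constant rank

**Theorem 1.** *Let $p\ge3$ be an integer.*

*(a) At every point, $r(x)\le q_p(x)\le D-1$. The anchor $(x_1,\dots,x_{D-1})$ suffices on all of $\mathbb R^D$.*

*(b) If $r$ is constant near $x$, then $q_3(x)=r(x)$.*

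*(c) If $r(x)=\lfloor D/2\rfloor$, then $q_p(x)=\lfloor D/2\rfloor$.*

*All the upper bounds are achieved by losses of the form $\bar E+hR(\theta,y,h)$ with $R$ smooth.*

The hypothesis of (b) holds on a dense open set. The hypothesis of (c) holds whenever the Hessians at $x$ avoid a proper algebraic set. To see that this set is proper, build $H_1,H_2$ from non-commuting $2\times2$ blocks and set the other Hessians to zero.

**Remark 2.** For quadratic losses the optimal anchor is explicit. Write $\Omega=\sum_{l=1}^r(e_lf_l^T-f_le_l^T)$. Then $v(x)-\sum_l(f_l^Tx)e_l$ is a gradient. The alignment term can therefore be replaced by a quadratic in $\theta$ alone plus $\sum_l(f_l^Tx)(e_l^T\theta)$.

**Remark 3.** Small batches can already force large anchors. Take the network $\xi\mapsto\sum_{j=1}^{D/2}u_j\tanh(w_j\xi)$ with squared loss, and two steps on single inputs $0<\xi_1<\xi_2$. Wherever the weights and both residuals are nonzero, $r\ge D/2-2$ (Appendix A.3).

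Dherin (2023) expresses the two-step flow through a Lie bracket, and obtains a loss without an anchor when the bracket vanishes. This falls under the case $r=0$. The commutator in Eq (3) also appears as the curl of two SGD steps in Hamaguchi (2026). Theorem 1 shows that its rank is what measures the necessary dependence on $x$. The proof links anchors to *Clebsch representations* $d\psi+\sum_{i\le q}b_i\,da_i$ of a one-form. For these, Darboux's theorem gives the count at constant rank, and $D-1$ pairs are known to suffice (Yoshida, 2009).

### 2.2 The worst case

Theorem 1 suggests that half of the parameters might always be enough. In fact, the worst case allows a saving of exactly one number over Eq (2).

**Theorem 2.** *Let $D\ge3$, and let $\lambda_1,\dots,\lambda_D>0$ be linearly independent over $\mathbb Q$. Set*

$$E_1=\tfrac12\|\theta\|^2+\theta_1\theta_2\cdots\theta_D,\qquad E_2=\dots=E_n=\tfrac12\sum_i\lambda_i\theta_i^2 .$$

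*Then $r\le1$ everywhere, and $q_3(x)\le1$ whenever all coordinates of $x$ are nonzero. Nevertheless, $q_p(0)=D-1$ for every $p\ge3$.*

Near the origin these losses are strongly convex and share the minimiser $0$. The obstruction thus lies at the point to which nearby SGD trajectories converge.

Graham and Henyey (2000) showed that in three dimensions one Clebsch pair can fail near a zero of the curl. We obtain the sharp local count in every dimension. Off the coordinate hyperplanes, the single number $\sum_i\lambda_i\log|x_i|$ is an anchor. A residue computation shows that $D-2$ smooth functions cannot replace it.

### 2.3 Counting bits

Fix a closed cube $K$, an integer $k\ge3$ and a constant $M$. Call a $C^k$ loss *admissible* if its derivatives of orders $1,\dots,k$ are bounded by $M$ within distance one of $K$. A loss *describes $x$ to accuracy $\varepsilon$* if its gradient flow from $x$ is within $\varepsilon$ of $\Phi_h(x)$ at time $nh$.

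Let $N(h,\varepsilon)$ be the least number of admissible losses such that every $x\in K$ is described by one of them. Then $\log_2N$ is the number of bits in the best anchor. Rounding $x$ in Eq (2) to precision $h$ gives accuracy $O(h^3)$ with $D\log_2(1/h)+O(1)$ bits.

**Theorem 3.** *Let $r\ge1$.*

*(a) Suppose $r(x)\ge r$ on $K$. For every $M$ there are $C,h_0>0$ such that, for $0<h\le h_0$ and $\varepsilon>0$, the points of $K$ described to accuracy $\varepsilon$ by any one admissible loss have volume at most*

$$C\left(\varepsilon\,h^{-2-\frac1{k-2}}\right)^r .$$

*(b) Suppose $r(x)=r$ on a neighbourhood of $K$. Let $p=3$, or let $p\ge3$ be any integer if $r=\lfloor D/2\rfloor$. For all sufficiently large constants $M$ and $C_0$,*

$$\log_2N(h,C_0h^p)=r\left(p-2-\frac1{k-2}\right)\log_2\frac1h+O\!\left(\log\log\frac1h\right). \tag{4}$$

**Remark 4.** Eq (4) is an exact trade-off between the smoothness of a modified loss and its memory. At accuracy $O(h^3)$, three bounded derivatives cost only $O(\log\log(1/h))$ bits. Four cost about $\frac r2\log_2(1/h)$, and the coefficient increases to $r$ as $k\to\infty$. By (a), the leading term is unchanged if we only need to describe a fixed fraction of the starting points.

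The closest earlier results concern the set on which a fixed $C^2$ function has a prescribed gradient. If the prescribed field on $\mathbb R^{2r}$ has nondegenerate curl, this set has dimension at most $r$ (Balogh, 2003; Delladio, 2018). Here agreement is approximate and the loss varies with $h$, while the curl of the modified field is only of order $h$. These features produce the term $1/(k-2)$. Our lower bound uses polynomial approximation in the manner of Yomdin (1983). Our construction makes quantitative the multiscale gluing of affine functions used by Alberti (1991) and Balogh (2003).

## 3. The anchor in differentiable two-player games

Let two players with parameters $\phi\in\mathbb R^m$ and $\theta\in\mathbb R^{m'}$ take one simultaneous gradient step on smooth losses $E_\phi$ and $E_\theta$. We seek modified losses $E_\phi+hR_\phi(\phi,\theta,a_\phi)$ and $E_\theta+hR_\theta(\phi,\theta,a_\theta)$ whose joint flow has error $O(h^3)$ at time $h$. The regularisers are smooth, and the anchors are smooth functions of the starting point $z$.

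Matching terms of order $h^2$, as in Rosca et al. (2021), gives a separate condition for each player. For the first it is

$$(\nabla_\phi R_\phi)(z,a_\phi(z))=\underbrace{\tfrac14\nabla_\phi\|\nabla_\phi E_\phi\|^2}_{\text{self term}}+\underbrace{\tfrac12A\,\nabla_\theta E_\theta}_{\text{interaction term}}, \tag{5}$$

where $A_{il}=\partial_{\phi_i}\partial_{\theta_l}E_\phi$. Rosca and Deisenroth (2023) handle the interaction term by storing the opponent's gradient, which has $m'$ entries.

Let $q_\phi(z)$ be the least dimension of $a_\phi$ for which Eq (5) can hold near $z$. Put $B_{il}=\partial_{\phi_i}\partial_{\theta_l}E_\theta$ and $r_\phi=\frac12\operatorname{rank}(AB^T-BA^T)$.

**Theorem 4.** *Let $m\ge2$ and $m'\ge1$.*

*(a) We have $r_\phi\le q_\phi\le\min(m-1,m')$, and $q_\phi=r_\phi$ wherever $r_\phi$ is locally constant.*

*(b) If $(A(z),B(z))$ avoids a proper algebraic set, then $q_\phi(z)=\min(\lfloor m/2\rfloor,m')$.*

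*(c) Some polynomial game has $q_\phi(0)=\min(m-1,m')$.*

The symmetric statements hold for the second player. In zero-sum and common-payoff games $B=\pm A$, so no anchor is needed, in agreement with Rosca et al. (2021). In general games, storing the opponent's gradient is optimal in the worst case exactly when $m>m'$. It is generically optimal exactly when $m\ge2m'$.

## 4. Conclusion

The dependence of SGD's modified loss on its starting point can generically be halved, at every order of accuracy, and no further. In the worst case only one number can be saved. Measured in bits, the dependence is governed by the same commutator rank and by the smoothness required of the loss.

As with Eq (2), these results concern a fixed number of steps and small learning rates, and the constants depend on the losses and on $D$. We have not determined the bit complexity near points where the rank changes.

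## References

- G. Alberti. A Lusin type theorem for gradients. *J. Funct. Anal.* 100, 1991.
- Z. Balogh. Size of characteristic sets and functions with prescribed gradient. *J. Reine Angew. Math.* 564, 2003.
- D. Barrett and B. Dherin. Implicit gradient regularization. *ICLR*, 2021.
- S. Delladio. Structure of prescribed gradient domains for non-integrable vector fields. *Ann. Mat. Pura Appl.*, 2018. doi:10.1007/s10231-018-0793-1.
- B. Dherin. Implicit biases in multitask and continual learning from a backward error analysis perspective. arXiv:2311.00235, 2023.
- C. R. Graham and F. Henyey. Clebsch representation near points where the vorticity vanishes. *Phys. Fluids* 12, 2000.
- E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration*. Springer, 2006.
- T. Hamaguchi. Why does deep learning generalize? Coherent fitting. arXiv:2612.13660, 2026.
- K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43, 2006.
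- M. Rosca and M. Deisenroth. Implicit regularisation in stochastic gradient descent: from single-objective to two-player games. arXiv:2307.05789, 2023.
- M. Rosca, Y. Wu, B. Dherin and D. Barrett. Discretization drift in two-player games. *ICML*, 2021.
- S. Smith, B. Dherin, D. Barrett and S. De. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.
- G. Xin. A residue theorem for Malcev–Neumann series. *Adv. Appl. Math.* 35, 2005.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
- Z. Yoshida. Clebsch parameterization: basic properties and remarks on its applications. *J. Math. Phys.* 50, 2009.

## Appendix A. Anchors and one-forms

We identify vector fields with one-forms, and write $\alpha=\sum_iv_i\,d\theta_i$. By Eq (3), $d\alpha$ has rank $2r(x)$. The gradient flow of a smooth loss $L$ satisfies

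$$\theta(nh)=x-nh\nabla L(x)+\frac{n^2h^2}4\nabla\|\nabla L\|^2(x)+O(h^3). \tag{6}$$

For smooth $S(\theta,y)$ and $a(x)$, the chain rule gives

$$(d_\theta S)(x,a(x))=d\big[S(x,a(x))\big]-\sum_i(\partial_{y_i}S)(x,a(x))\,da_i. \tag{7}$$

### A.1 The lower bound in Theorem 1

**Lemma 1.** *If an anchored loss of size $q$ and order $3$ exists on $U$, then*

$$\alpha=d\psi+\sum_ic_i\,du_i\quad\text{with}\quad\operatorname{rank}\partial u\le q\text{ on }U, \tag{8}$$

*for finitely many smooth functions $\psi,c_i,u_i$.*

*Proof.* Expand $L=L_0+hL_1+O(h^2)$ and $a=a^0+ha^1+O(h^2)$. Matching Eqs (1) and (6) gives, at $(x,a^0(x))$,

$$d_\theta L_0=d\bar E,\qquad \alpha=d_\theta\Big(\frac{n^2}4\|\nabla_\theta L_0\|^2-nL_1\Big)-n\sum_ia_i^1\,d_\theta(\partial_{y_i}L_0).$$

Put $b_i(x)=(\partial_{y_i}L_0)(x,a^0(x))$ and $u=(a^0,b)$. Applying Eq (7) to each term of the second identity gives the required expression for $\alpha$.

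Applying Eq (7) to the first identity shows that $\sum_ib_i\,da_i^0$ is exact, so $\sum_idb_i\wedge da_i^0=0$. The standard symplectic form on $\mathbb R^{2q}$ therefore vanishes on the image of $\partial u$. That image has dimension at most $q$. ∎

By Eq (8), $d\alpha=\sum_idc_i\wedge du_i$ vanishes on pairs of vectors in $\ker\partial u$, a subspace of codimension at most $q$. Hence $\operatorname{rank}d\alpha\le2q$, and $q_p\ge q_3\ge r$.

### A.2 The upper bounds in Theorem 1

**Step 1: From a Clebsch representation to a loss.** Suppose that

$$\beta:=\frac n4\,d\|\nabla\bar E\|^2-\frac1n\alpha=d\psi+\sum_{i=1}^qb_i\,da_i. \tag{9}$$

Take the anchor $y=a(x)$ and the loss

$$L=\bar E(\theta)+h\Big[\psi(\theta)+\sum_ib_i(\theta)\big(a_i(\theta)-y_i\big)\Big]. \tag{10}$$

At $\theta=x$ the bracket has differential $\beta$. By Eqs (1) and (6), this loss has order $3$.

**Step 2: Finding a representation.** On a box with coordinates $z_1,\dots,z_D$, every one-form is an exact form plus a combination of $dz_1,\dots,dz_{D-1}$. Indeed, we can integrate its last coefficient in $z_D$ and subtract the differential of the result. In Euclidean coordinates this gives Eq (9) on $\mathbb R^D$, with $q=D-1$ and $a_i=\theta_i$.

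Darboux's theorem states that a closed two-form of constant rank $2r$ is locally $\sum_{i\le r}db_i\wedge da_i$, where the $a_i,b_i$ are the first $2r$ coordinates of a chart. Applying it to $d\beta=-d\alpha/n$, and then using the Poincaré lemma, gives Eq (9) with $q=r$. This proves (b).

**Step 3: Raising the order.** In the representations used for (a) and (c), the functions $a_i,b_i$ include the first $D-1$ coordinates of a box. By Step 2, every one-form $e$ on that box can be written as

$$e=d\psi'+\sum_i(b_i'\,da_i-a_i'\,db_i), \tag{11}$$

with $a'=0$ in case (a).

Suppose Eq (10) has order $p\ge3$ after $\psi,a,b$ have been given $O(h)$ corrections that are polynomial in $h$. The error $\theta(nh)-\Phi_h(x)$ is smooth in $(x,h)$, so it equals $nh^pe(x)+O(h^{p+1})$ for a smooth $e$. Decompose $e$ by Eq (11), using the uncorrected $a,b$. Then add

$$h^{p-2}\,(\psi'-b\cdot a',\ a',\ b')$$

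to the triple $(\psi,a,b)$. With the anchor substituted, the loss changes by

$$h^{p-1}\Big[\psi'(\theta)+b'(\theta)\cdot\big(a(\theta)-a(x)\big)-b(\theta)\cdot a'(x)\Big]+O(h^p),$$

where the remainder is $h^p$ times a smooth function.

The bracket has differential $e$ at $\theta=x$, and the trajectory stays within $O(h)$ of $x$. Its endpoint therefore moves by $-nh^pe(x)+O(h^{p+1})$, so the new loss has order $p+1$. Induction proves (a) and (c). ∎

### A.3 The network in Remark 3

Up to a matrix of rank at most one, $H_i$ is the $i$th residual times a block-diagonal matrix. The block of a unit $(u,w)$ is

$$s_i\begin{pmatrix}0&1\\1&-2u\,\xi_i\tanh(w\xi_i)\end{pmatrix},\qquad s_i=\xi_i\tanh'(w\xi_i)>0.$$

If $uw\ne0$, the lower-right entries displayed inside the matrix differ for $i=1,2$. The commutator of the two blocks is then a nonzero skew-symmetric $2\times2$ matrix, and so is invertible. The two rank-one terms change the full commutator by a matrix of rank at most four. Hence $\operatorname{rank}\Omega\ge D-4$.

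## Appendix B. The worst case

Put $G=\theta_1\cdots\theta_D$ and $\eta=\sum_i\lambda_i\,d\theta_i/\theta_i$. The form $G\eta=\sum_i\lambda_i(\partial_iG)\,d\theta_i$ is polynomial.

**Lemma 2.** *Let $D\ge2$, and let the $\lambda_i$ be linearly independent over $\mathbb Q$. Suppose that $G\eta=d\psi+\sum_ic_i\,du_i$ near $0$, with all functions smooth and $\operatorname{rank}\partial u\le q$. Then $q\ge D-1$.*

*Proof.* Suppose $q\le D-2$. Replace all functions by their Taylor series in $\mathcal R=\mathbb R[[\theta_1,\dots,\theta_D]]$. The identity still holds, and all minors of $\partial u$ of size $q+1$ still vanish.

**Step 1: Formal residues.** Order $\mathbb Z^D$ by the sum of the entries, breaking ties lexicographically. The series $\sum_\mu c_\mu\theta^\mu$ with well-ordered support in $\mathbb Z^D$ form a field $\mathbb F\supset\mathcal R$, the Hahn field. For $g\ne0$, let $\nu(g)$ be its least exponent, and let $\operatorname{ord}g$ be the sum of the entries of $\nu(g)$.

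The operators $\delta_i=\theta_i\partial_i$ act termwise and are commuting derivations of $\mathbb F$. We use differential forms over $\mathbb F$, with $dg=\sum_i(\delta_ig)\,d\theta_i/\theta_i$. The *residue* of $g\bigwedge_id\theta_i/\theta_i$ is the constant term of $g$. We need two facts, which underlie Jacobi's residue formula (see Xin, 2005).

- Exact $D$-forms have residue zero, because $\delta_ig$ has no constant term.
- For $g\ne0$, the series $\delta_ig/g$ equals $\nu(g)_i$ plus terms whose exponents are positive in our order. This follows by writing $g=c\,\theta^{\nu(g)}(1+\text{such terms})$.

**Step 2: A bound on orders of vanishing.** The $\mathbb F$-span of $dG$ and the $du_i$ has dimension at most $D-1$. By adjoining differentials of coordinates, enlarge it to a space $V$ of dimension exactly $D-1$. Choose a basis $df_1,\dots,df_{D-1}$ of $V$ with $f_j\in\mathcal R$. Let $\Delta\ne0$ be a minor of $\partial f$ of size $D-1$, and put $C=1+\operatorname{ord}\Delta$.

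We claim that every nonzero real polynomial $P$ satisfies

$$P(f)\ne0,\qquad\operatorname{ord}P(f)\le C\deg P. \tag{12}$$

This is clear for constants. Otherwise choose $j$ with $\partial_jP\ne0$. By the chain rule and Cramer's rule, $\Delta\cdot(\partial_jP)(f)$ is an $\mathcal R$-linear combination of the first partial derivatives of the series $P(f)$. By induction on the degree it is nonzero, so $P(f)\ne0$, and

$$\operatorname{ord}P(f)-1\le\operatorname{ord}\Delta+\operatorname{ord}(\partial_jP)(f)\le\operatorname{ord}\Delta+C(\deg P-1).$$

This proves Eq (12).

**Step 3: Independent leading exponents.** By Eq (12), the space $\{P(f):\deg P\le t\}$ has dimension $\binom{t+D-1}{D-1}$. Gaussian elimination gives this many distinct leading exponents, all lying in $\{0,\dots,Ct\}^D$.

A subspace of dimension at most $D-2$ projects injectively onto some $D-2$ coordinates. It therefore contains at most $(Ct+1)^{D-2}$ such points. Taking $t$ large, we find polynomials $g_1,\dots,g_{D-1}$ in $f$ whose leading exponents are linearly independent.

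**Step 4: Computing one residue in two ways.** Let $\Theta=\bigwedge_jdg_j/g_j$. This form is closed. Its $D-1$ factors lie in $V$, so $\zeta\wedge\Theta=0$ for every $\zeta\in V$. Moreover,

$$\eta-d(\psi/G)=\frac1G\sum_ic_i\,du_i+\frac{\psi}{G^2}\,dG\in V.$$

Thus $\eta\wedge\Theta=d\big((\psi/G)\Theta\big)$, which has residue zero.

By the second fact in Step 1, this residue also equals

$$\det\big(\lambda,\nu(g_1),\dots,\nu(g_{D-1})\big).$$

The determinant is an integer combination of the $\lambda_i$, and by Step 3 its coefficients are not all zero. This contradicts independence over $\mathbb Q$. ∎

**Proof of Theorem 2.** With $\Lambda=\operatorname{diag}(\lambda)$,

$$v=(n-1)\Lambda(\theta+\nabla G)+\binom{n-1}2\Lambda^2\theta.$$

Hence $\alpha$ is $(n-1)G\eta$ plus an exact form.

Off the coordinate hyperplanes, $G\eta=G\,d\big(\sum_i\lambda_i\log|\theta_i|\big)$ is a single Clebsch pair. There $q_3\le1$ by Step 1 of Appendix A.2, and $r\le1$. The rank bound extends to all points by continuity.

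At the origin, Lemmas 1 and 2 give $q_p(0)\ge D-1$, and Theorem 1(a) gives equality. ∎

## Appendix C. Counting bits

Write $\sigma_j$ for the $j$th largest singular value. Constants below do not depend on $h$, $\varepsilon$ or the admissible loss.

### C.1 A volume estimate

We use the semialgebraic case of the parametric decomposition theorem of Kurdyka and Parusiński (2006):

> For each $r$ there is $M_0\ge1$ with the following property. Every semialgebraic set in $\mathbb R^b\times\mathbb R^r$ is a finite union of semialgebraic sets $Y$ such that, for every $t\in\mathbb R^b$, any two points $y,y'$ of the slice $Y_t$ are joined in $Y_t$ by a path of length at most $M_0\|y-y'\|$.

**Lemma 3.** *For all $r,s$ there is $N_0$ with the following property. For every polynomial map $P:\mathbb R^r\to\mathbb R^r$ of degree at most $s$, the set $\{\sigma_r(\partial P)\ge1\}$ is a union of at most $N_0$ pieces, on each of which $\|x-x'\|\le M_0\|P(x)-P(x')\|$.*

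*Proof.* Identify $P$ with its coefficients, and consider the semialgebraic set

$$Z=\{(P,y,x):P(x)=y,\ \sigma_r(\partial P(x))\ge1\}.$$

Its fibres over $(P,y)$ are discrete, by the inverse function theorem. A cylindrical cell decomposition therefore writes $Z$ as a finite union of graphs of continuous semialgebraic maps $x=g(P,y)$. Split the domain of each $g$ by the quoted theorem, with $P$ as the parameter.

On each resulting slice, $g(P,\cdot)$ is continuous. Near each point it therefore agrees with a local inverse of $P$, whose derivative at that point has norm at most one. It follows that $g(P,\cdot)$ does not increase the length of paths in the slice, and so is $M_0$-Lipschitz. The images of the slices are the required pieces. ∎

**Lemma 4.** *Let $s\ge2$ and $0<\sigma\le1$. Let $F:K\to\mathbb R^D$ be $C^s$, with derivatives of order $s$ bounded by $M_1$ and with $\sigma_r(\partial F)\ge\sigma$ on $K$. Then, for every $\delta>0$,*

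$$\operatorname{vol}\{x\in K:\|F(x)\|\le\delta\}\le C\big(\delta\,\sigma^{-s/(s-1)}\big)^r,$$

*where $C$ depends only on $K,r,s,M_1$.*

*Proof.* By the Cauchy–Binet formula, at each point some $r\times r$ submatrix of $\partial F$ has determinant at least $c\prod_{j\le r}\sigma_j(\partial F)$ in absolute value, with $c=c(D,r)>0$. Its singular values are at most the corresponding ones of $\partial F$. Its smallest singular value is therefore at least $\tau=c\sigma$.

Fix a choice of $r$ rows and $r$ columns, and freeze the other $D-r$ variables. This gives a map $f$ from an $r$-dimensional cube to $\mathbb R^r$. By a union bound and Fubini's theorem, it suffices to bound the $r$-dimensional volume of

$$X=\{\|f\|\le\delta,\ \sigma_r(\partial f)\ge\tau\}.$$

Divide the cube into $O(\ell^{-r})$ cubes of side at most $\ell=\kappa\sigma^{1/(s-1)}$. On one of them, let $P$ be the Taylor polynomial of $f$ of degree $s-1$ at the centre. For a small enough constant $\kappa$, the map $f-P$ is $\tau/(4M_0)$-Lipschitz on this cube. In particular, $\sigma_r(\partial P)\ge\tau/2$ at the points of $X$ in it.

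Lemma 3, applied to $2P/\tau$, splits these points into at most $N_0$ pieces. On each piece,

$$\|f(x)-f(x')\|\ge\Big(\frac{\tau}{2M_0}-\frac{\tau}{4M_0}\Big)\|x-x'\|,$$

so each piece has diameter at most $8M_0\delta/\tau$. The volume of $X$ is therefore $O\big(\ell^{-r}(\delta/\sigma)^r\big)$. ∎

### C.2 The lower bound in Theorem 3

Let $L$ be admissible, with gradient flow $\Psi_t$. Put $T=nh$ and $F=(\Psi_T-\Phi_h)/h$. For small $h$, trajectories from $K$ stay within distance one of $K$ up to time $T$.

**Step 1: Smoothness.** The variational equations and Grönwall's inequality bound the derivatives of $\Psi_t$ of orders $1,\dots,k-1$ uniformly. Since

$$\Psi_T(x)-x=-\int_0^T\nabla L(\Psi_t(x))\,dt,$$

the derivatives of $\Psi_T(x)-x$ of order $k-1$ are $O(h)$. The same holds for $\Phi_h(x)-x$. Hence the derivatives of $F$ of order $k-1$ are uniformly bounded.

**Step 2: Asymmetry.** Put $H(t)=\nabla^2L(\Psi_t(x))$. The bound on third derivatives gives $H(t)=H(0)+O(t)$. The variational equation then yields

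$$\partial\Psi_T=I-\int_0^TH(t)\,dt+\frac{T^2}2H(0)^2+O(h^3),$$

and the three explicit terms are symmetric. Eq (1) may be differentiated in $x$, so

$$\partial F-(\partial F)^T=-h\Omega+O(h^2).$$

The continuous function $\sigma_{2r-1}(\Omega)$ is positive on $K$. For small $h$, Weyl's inequality therefore gives

$$2\sigma_r(\partial F)\ge\sigma_{2r-1}\big(\partial F-(\partial F)^T\big)\ge2ch$$

with a constant $c>0$.

**Step 3: Volume.** Lemma 4 with $s=k-1$, $\sigma=ch$ and $\delta=\varepsilon/h$ proves (a). The sets described by the $N$ losses must cover $K$, which gives the lower bound in Eq (4). ∎

### C.3 The upper bound in Theorem 3

By Theorem 1, $K$ is covered by finitely many compact sets $K_0$, each having a neighbourhood that carries an anchored loss $\bar E+hR$ of size $r$ and order $p$. It suffices to treat one $K_0$.

Multiply $R$ and $a$ by a spatial cutoff equal to one near $K_0$, so that both are defined for all points of $\mathbb R^D$. We suppress their argument $h$. The maps $a$ and

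$$w(x)=(\nabla_\theta R)(x,a(x))$$

are bounded and Lipschitz, uniformly for $0\le h\le1$. We will glue the functions $R(\cdot,y)$, for many different values of $y$, into a single loss.

**Step 1: Scales.** For small $h$, set

$$\ell=h^{1/(k-2)}\log\frac1h,\qquad J=\Big\lceil\log_2\log_2\frac1\ell\Big\rceil,\qquad\rho_j=\ell^{\,1-(k-1)^{-j}}\quad(0\le j\le J).$$

Then $1=\rho_0>\dots>\rho_J$, and

$$\ell\le\rho_J\le2\ell,\qquad\rho_{j-1}\,\rho_j^{1-k}=\ell^{2-k}. \tag{13}$$

Choose a constant $C_1$ such that $\|a(x)-a(z)\|\le C_1\ell$ whenever $\|x-z\|_\infty\le\ell$. Let $\mathcal N$ be an $h^{p-2}$-net in the ball of radius $C_1\ell$ in $\mathbb R^r$. Since $\ell\ge h^{p-2}$, we can take $|\mathcal N|=O\big((\ell h^{2-p})^r\big)$.

**Step 2: The losses.** An index consists of $c_1,\dots,c_J\in\{0,1,2,3\}^D$ and $u\in\mathcal N$. Given an index, let $\Gamma_j=\rho_j(c_j+4\mathbb Z^D)$. Let $w_j(z)$ be the value of $w$ at a point of $\Gamma_j$ nearest to $z$ in the sup norm, and put $w_0=0$.

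Fix a smooth $\chi$, supported in $(-2,2)^D$ and equal to one on $[-1,1]^D$. Define

$$S_j(\theta)=\sum_{z\in\Gamma_j}\chi\Big(\frac{\theta-z}{\rho_j}\Big)\big(w(z)-w_{j-1}(z)\big)\cdot(\theta-z),$$

$$S_*(\theta)=\sum_{z\in\Gamma_J}\chi\Big(\frac{\theta-z}{\rho_J}\Big)\Big[R(\theta,a(z)+u)-R(z,a(z)+u)-w(z)\cdot(\theta-z)\Big].$$

The loss with this index is $L=\bar E+h(S_1+\dots+S_J+S_*)$. There are $4^{DJ}|\mathcal N|$ indices, and the binary logarithm of this number satisfies the upper bound in Eq (4).

**Step 3: Admissibility.** Within each sum the supports are disjoint. Since $w(z)-w_{j-1}(z)=O(\rho_{j-1})$, Eq (13) gives

$$\|S_j\|_{C^k}=O(\rho_{j-1}\rho_j^{1-k})=O(\ell^{2-k}).$$

On the support of its cutoff, each bracket in $S_*$ is $O(\ell^2)$, has gradient $O(\ell)$, and has bounded derivatives of orders $2,\dots,k$. So $\|S_*\|_{C^k}=O(\ell^{2-k})$ as well. Therefore

$$\|L-\bar E\|_{C^k}=O(Jh\ell^{2-k})=O\big(J/\log(1/h)\big)\to0.$$

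Every $L$ is thus admissible for small $h$, provided $M$ exceeds the corresponding bound for $\bar E$.

**Step 4: Accuracy.** Let $x\in K_0$. For each $j$, pick $z_j\in\rho_j\mathbb Z^D$ with $\|x-z_j\|_\infty\le\rho_j/2$, and choose $c_j$ so that $z_j\in\Gamma_j$. Choose $u\in\mathcal N$ within $h^{p-2}$ of $a(x)-a(z_J)$.

For $j\ge2$ we have $\|z_j-z_{j-1}\|_\infty\le\rho_{j-1}$, so $w_{j-1}(z_j)=w(z_{j-1})$. On the cube $\|\theta-x\|_\infty<\rho_J/2$, the cutoff at scale $\rho_j$ centred at $z_j$ equals one for every $j$. The gradients of $S_1,\dots,S_J$ therefore telescope to $w(z_J)$, which cancels the linear term in $S_*$. On this cube,

$$\nabla L=\nabla\bar E+h\nabla_\theta R(\theta,a(z_J)+u)=\nabla\bar E+h\nabla_\theta R(\theta,a(x))+O(h^{p-1}).$$

Since $h/\ell\to0$, the flows of $L$ and of the anchored loss both stay in the cube up to time $nh$. By Grönwall's inequality their endpoints differ by $O(h^p)$. Hence $L$ describes $x$ to accuracy $O(h^p)$. ∎

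## Appendix D. Two-player games

Treat $\theta$ as a parameter, and let $d$ act on $\phi$ alone. Up to an exact form and a factor $\frac12$, the right side of Eq (5) is

$$\gamma=\sum_{l=1}^{m'}(\partial_{\theta_l}E_\theta)\;d(\partial_{\theta_l}E_\phi). \tag{14}$$

The matrix of $d\gamma$ is $BA^T-AB^T$.

By Eq (7), an anchor of size $q$ gives a Clebsch representation of $\gamma$ with $q$ pairs, smooth in $(\phi,\theta)$. Conversely, such a representation gives a solution of Eq (5), using the bracket in Eq (10). So $q_\phi$ is the least number of pairs.

**Proof of Theorem 4(a).** With $q$ pairs, $d\gamma$ has rank at most $2q$, so $q_\phi\ge r_\phi$. Eq (14) has $m'$ pairs, and integration in $\phi_m$ gives a representation with $m-1$ pairs. If $r_\phi$ is locally constant, Darboux's theorem and the Poincaré lemma give $r_\phi$ pairs, since both hold with smooth dependence on parameters.

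**Proof of (b).** We always have $r_\phi\le t:=\min(\lfloor m/2\rfloor,m')$. Equality holds when the first $t$ columns of $A$ and of $B$ are $2t$ distinct coordinate vectors and all other columns vanish. It therefore holds outside a proper algebraic set. The maximal rank persists in a neighbourhood of $z$, so (a) applies.

**Proof of (c).** Put $s=\min(m,m'+1)$ and $G=\phi_1\cdots\phi_s$. Take $\lambda_1,\dots,\lambda_s$ linearly independent over $\mathbb Q$, and set

$$E_\phi=\sum_{l<s}\theta_l\phi_l,\qquad E_\theta=\sum_{l<s}(\lambda_l-\lambda_s)\,\theta_l\,\partial_lG.$$

Then $\gamma=\sum_{l\le s}\lambda_l(\partial_lG)\,d\phi_l-\lambda_s\,dG$. Restrict any representation with $q$ pairs near the origin to $\theta=0$ and $\phi_{s+1}=\dots=\phi_m=0$. Lemma 2 in dimension $s$ gives $q\ge s-1=\min(m-1,m')$, which matches the upper bound in (a). ∎
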